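# An Exact Excitation Condition for Visual-Inertial Self-Calibration with a Distorted Lens: Analysis and Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Geneva, Zuo and Huang state that a monocular visual-inertial navigation system (VINS) with full self-calibration has four unobservable directions under "fully excited" motion. We replace this hypothesis by a necessary and sufficient condition. We use their radial-tangential rolling-shutter model, with smooth noise-free readings and constant biases, on a time window during which a ball of scene points stays in view.

To each motion we attach six explicit linear identities in 40 constants, which involve only the motion of the IMU. Let $\nu$ be the dimension of their solution space. The observability matrix always has nullity at least $4+\nu$. Suppose that the distortion coefficient $k_2$ is nonzero and that at least 51 generic features are tracked at a sufficiently high frame rate. Then the nullity is four if and only if $\nu=0$. It equals $4+\nu$ whenever the camera center moves and the optical axis turns.

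Under these assumptions the degenerate motions form three explicit families. Those listed by Yang et al. all belong to the first. For continuous tracks of the whole ball, we also determine all global ambiguities when $k_2\ne0$, the optical axis turns and the camera path lies on no conic.

## 1 Introduction

A self-calibrating VINS estimates its navigation state together with the IMU biases and intrinsics, the IMU-camera extrinsics and time offset, the camera intrinsics, and the rolling-shutter readout time. Whether this is possible depends on the motion.

The main result of Yang et al. (2022, Lemma 1) is that only global yaw and translation are unobservable under fully excited motion. That hypothesis is not defined mathematically, and the supporting argument examines the blocks of the observability matrix separately. The same paper lists motions that create further null directions, without showing that the list is complete. These results therefore do not decide whether a given motion outside the list calibrates the system.

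In this paper we give such a decision criterion. Our contributions are the following.

- **An exact condition.** For $k_2\neq0$ and sufficiently many generic, densely tracked features, we characterize the motions that leave four unobservable directions. The condition does not involve the scene, the camera mounting or any other camera parameter. If the camera center moves and the optical axis turns, we find the whole null space. Lenses with $k_2=0$ are covered outside an explicit class of orientation paths (Theorem 1).
- **Global ambiguities.** For continuous tracks of a ball of features, we describe every indistinguishable state of the nonlinear system. This requires $k_2\ne0$, a turning optical axis and a camera path that lies on no conic (Theorem 2).
- **Degenerate motions.** The condition fails on three families of motions, each of which contains motions that excite all six axes. Planar motion has at least 18 null directions, and metric scale is among them (Propositions 2 and 3).
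- **Under-actuated platforms.** A two-joint revolute arm can meet the condition exactly when its axes are skew. An ideal multirotor can meet it exactly when its IMU is away from the center of mass (Proposition 4).

Section 2 reviews earlier work, and Sections 3 and 4 fix the model. Section 5 states the observability results, and Section 6 applies them to particular motions. Sections 7 and 8 discuss scope and open questions. The longer proofs are in the appendices.

## 2 Related Works

### 2.1 Camera Calibration

Critical motions for pinhole self-calibration were studied by Sturm (1997) and Kahl et al. (2000). Wu (2014) considered radial distortion. Albl et al. (2016) and Ito and Okatani (2017) considered rolling shutters.

Our passage from projective to metric structure uses the absolute-conic idea of this literature. To reach projective structure when distortion and readout time are both unknown, we track the poles of a rational displacement field of the scene.

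### 2.2 Joint IMU-Camera Self-Calibration

The closest results are those of Yang et al. (2022), their multi-sensor extension (Yang et al. 2024), and Huai et al. (2022). They obtain local observability of the calibration under general motion, without an exact condition on an individual trajectory.

For a calibrated rig, Hesch et al. (2014) give the four null directions, and Martinelli (2014) analyzes the number of solutions. Jones and Soatto (2011) and Hernandez et al. (2015) reduce the visual ambiguity to a similarity and then impose the inertial equations. We borrow this two-stage plan. In our setting the first stage needs a proof, because the lens and the shutter are unknown.

### 2.3 Observability and Degeneracy

Degenerate motions for spatial or temporal calibration were found by Li and Mourikis (2014), Yang et al. (2019) and Song et al. (2025). Kelly (2026) and Kelly et al. (2026) show that constant body-frame inputs make a measurement delay unidentifiable. Our third family is the larger class that arises when the IMU intrinsics can also absorb the delay. Our second family contains the scale ambiguity under pure rotation, which is familiar from hand-eye calibration (Andreff et al. 2001).

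## 3 Sensing Models

### 3.1 IMU Intrinsic Model

We use the model *imu22*, for which Yang et al. (2022) carry out their analysis. The raw reading $u=(\omega_m,a_m)$ is a known smooth function on $[0,T]$. Noise is absent and the biases are constant. The corrected readings are
$$
{}^Ia=R_aD_a(a_m-b_a),\qquad {}^I\omega=D_w(\omega_m-T_g\,{}^Ia-b_g).
$$
Here $D_a,D_w$ are upper triangular with positive diagonal, $R_a\in SO(3)$, and $T_g$ is arbitrary.

Let $R_C$ be the IMU-to-camera rotation, and put $\omega=R_C\,{}^I\omega$ and $a=R_C\,{}^Ia$. Then $(\omega,a)=L(u)$, where $L$ belongs to the 33-dimensional group $\mathcal G$ of maps
$$
(x_1,x_2)\mapsto(Wx_1+Sx_2+b_1,\ Ax_2+b_2),\qquad \det W>0,\quad\det A>0. \tag{1}
$$
The correspondence $(R_C,D_w,R_a,D_a,T_g,b_g,b_a)\mapsto L$ is a diffeomorphism. Indeed, the QR factorizations $W=R_CD_w$ and $R_C^\top A=R_aD_a$ recover the first four parameters. Then $S$ gives $T_g$, and $b_1,b_2$ give the biases.

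Thus a change of these parameters applies an element of $\mathcal G$ to $(\omega,a)$.

### 3.2 Camera Model

A point $y$ in the camera frame with $y_3>0$ has normalized coordinates $n=(y_1,y_2)/y_3$. Its pixel is
$$
\begin{aligned}
h(y)&=h_d(n)=\operatorname{diag}(f_u,f_v)\,\Phi(n)+(c_u,c_v),\\
\Phi(n)&=(1+k_1r^2+k_2r^4)\,n+r^2P+2(P\cdot n)\,n,
\end{aligned}\tag{2}
$$
where $r=|n|$, $P=(p_2,p_1)$ and $f_u,f_v>0$. This is the *radtan* model, and $\kappa$ denotes its eight parameters.

The field of view is an open set of normalized points on which $h_d$ is a diffeomorphism onto its image. A point is *in view* if it has positive depth and its normalized coordinates lie in this set.

With $M$ image rows, put $\rho(y)=h(y)_2/M$. In an image stamped $t_C$, the point is exposed at time
$$
t=t_C+t_d+\rho\,t_r, \tag{3}
$$
where $t_d$ is the time offset and $t_r$ is the readout time. The value $t_r=0$ is allowed.

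## 4 System Models

Let $R$ be the camera-to-global rotation, $p$ the IMU position, and $\ell$ the position of the IMU in the camera frame. Write $\lfloor x\rfloor$ for the cross-product matrix. With known gravity $g\neq0$,
$$
\dot R=R\lfloor\omega\rfloor,\qquad \ddot p=Ra-g. \tag{4}
$$
The camera center is $c=p-R\ell$ and the direction of the optical axis is $Re_3$. A feature at $f$ has camera coordinates $y=R^\top(f-c)$.

The state consists of the feature positions and the 55-dimensional platform state
$$
x=\big(R(0),\,p(0),\,\dot p(0),\,L,\,\ell,\,t_d,\,t_r,\,\kappa\big).
$$

**Standing assumption.** All exposures lie in an open interval $I$ whose closure is contained in $(0,T)$. The features lie in an open ball $\mathcal D\subset\mathbb R^3$ that is in view throughout $I$.

### 4.1 Linearized Measurement Model

The observability matrix $\mathcal O$ stacks the products of the measurement Jacobians and the exact transition matrices of (4). Equivalently, it is the Jacobian of the predicted pixels with respect to the state, with the readings, stamps and measured row numbers held fixed.

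Let $X$ be a tangent vector at $x$. Perturb $x$ along $X$ and evaluate the new trajectory at $t+\delta t_d$. Denote the resulting first-order changes of the camera pose by $\delta R=R\lfloor\theta(t)\rfloor$ and $\delta c(t)$. Define
$$
\zeta(n)=Dh_d(n)^{-1}\,\partial_\kappa h_d(n)\,\delta\kappa,\qquad Z(y)=y_3\,(\zeta(n),0).
$$
The field $Z$ is rational and homogeneous of degree one, and $Dh(y)Z(y)=\partial_\kappa h(y)\,\delta\kappa$.

Suppose that the feature is displaced by $d$. We have $\dot y=-\omega\times y-R^\top\dot c$ and $\ker Dh(y)=\mathbb Ry$. Hence the two rows of $\mathcal O$ for an exposure at time $t$ annihilate $(X,d)$ exactly when
$$
y\times\Big[R^\top(d-\delta c)-\theta\times y+Z(y)-\delta t_r\,\rho(y)\big(\omega\times y+R^\top\dot c\big)\Big]=0. \tag{5}
$$

Call $X$ a *similarity direction* if there are constants $\alpha,\varphi\in\mathbb R^3$ and $s\in\mathbb R$ such that, on $I$,
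$$
\delta\kappa=0,\qquad\delta t_r=0,\qquad\theta=R^\top\varphi,\qquad\delta c=\alpha+\varphi\times c+sc. \tag{6}
$$
With $d=\alpha+\varphi\times f+sf$, the bracket in (5) then equals $sy$, so (5) holds.

## 5 Observability Analysis

### 5.1 The Excitation Condition

Put $\Omega=R^\top\ddot R=\lfloor\dot\omega\rfloor+\lfloor\omega\rfloor^2$. Consider the identities
$$
\tau\dot\omega+W\omega+Sa+b_1=0, \tag{7a}
$$
$$
\tau\dot a+Aa+b_2+\Omega e+R^\top\gamma=0, \tag{7b}
$$
required for all $t\in I$. The unknown is the constant vector
$$
\xi=(\tau,W,S,b_1,A,b_2,e,\gamma)\in\mathbb R^{40},
$$
where $\tau$ is a scalar, $W,S,A$ are arbitrary $3\times3$ matrices, and the other entries are 3-vectors.

Let $\mathcal N$ be the solution space and $\nu=\dim\mathcal N$. If (7) is written as $\Xi(t)\xi=0$, then $\nu$ is the nullity of the $40\times40$ matrix $\int_I\Xi^\top\Xi\,dt$.

A constant rotation of the body axes only changes the unknowns linearly. Thus $\nu$ can be computed in the IMU frame and depends only on the motion of the IMU.

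One more definition is needed for lenses with $k_2=0$. A nonzero $m\in\mathbb C^3$ is *isotropic* if $m^\top m=0$. The orientation path is *critical* if
$$
m^\top R(t)\,\Sigma\,R(t)^\top m
$$
is constant on $I$ for some isotropic $m$ and some real symmetric $\Sigma$ that is not a scalar matrix. Rotation about a fixed body axis $k$ is critical, as $\Sigma=kk^\top$ shows.

We say that a statement holds *for rich tracks* if the following is true for every $F\ge51$ and Lebesgue-almost every $(f_1,\dots,f_F)\in\mathcal D^F$. There is $\eta>0$ such that the statement holds whenever each feature is exposed in every subinterval of $I$ of length $\eta$. The motion is fixed here and is not assumed generic.

**Theorem 1.** *Fix a platform state and smooth readings satisfying the standing assumption.*

*(a) For any finite set of exposures of at least one feature, $\dim\ker\mathcal O\ge4+\nu$.*

*(b) Suppose that $c$ is not constant on $I$ and that one of the following holds:*

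- *(i) $k_2\ne0$ and $Re_3$ is not constant on $I$;*
- *(ii) the orientation path is not critical.*

*Then, for rich tracks, $\dim\ker\mathcal O=4+\nu$. Every null vector is a similarity direction with its associated feature displacements. In particular, its camera-intrinsic and readout components vanish.*

*(c) Suppose that $k_2\ne0$ or that the orientation path is not critical. Then, for rich tracks, global yaw and translation are the only unobservable directions if and only if $\nu=0$.*

The proof rests on one visual and one inertial statement.

**Lemma 1.** *Assume the hypotheses of Theorem 1(b), and suppose that $X$ is not a similarity direction. Then, for almost every $f\in\mathcal D$, no $d$ satisfies (5) for all $t\in I$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *With at least one feature, the similarity directions, together with the displacements $d_j=\alpha+\varphi\times f_j+sf_j$, form a space of dimension $4+\nu$. This space is parametrized by the tuples $(\xi,\alpha,\varphi,s)$ with $\xi\in\mathcal N$ and $\gamma=\varphi\times g+sg$. In this parametrization, $\delta t_d=\tau$ and $\delta\ell=s\ell-e$.*

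*Proof of Lemma 2 and Theorem 1.* See Appendix B. ∎

The identities (7) involve the true motion, which is unknown before calibration. The following sufficient test uses only the raw readings.

**Proposition 1.** *Suppose that the following 132 functions are linearly independent on $I$: the monomials of degree at most three in $u_1,\dots,u_6$, and the functions $\dot u_i$, $u_i\dot u_j$, $\ddot u_i$. Then $\nu=0$ for every platform state.*

*Proof.* The span of these functions is invariant under invertible affine changes of $u$, so the same independence holds for $(\omega,a)$. Equation (7a) then forces $\tau,W,S,b_1$ to vanish.

Apply $\frac{d}{dt}+\lfloor\omega\rfloor$ to (7b). This annihilates $R^\top\gamma$ and gives
$$
A\dot a+\omega\times(Aa+b_2)+\ddot\omega\times e+E=0.
$$
Here $E$ is linear in $e$, and its terms are bilinear in $(\omega,\dot\omega)$ or cubic in $\omega$. The coefficients of $\ddot\omega$, $\dot a$ and $\omega$ give $e=0$, $A=0$ and $b_2=0$. Finally, (7b) gives $\gamma=0$. ∎

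### 5.2 Global Ambiguities

Consider a second platform state $x'$, with its own field of view, driven by the same readings. Let $\Psi:\mathcal D\to\mathbb R^3$ assign a new position to each feature. No regularity of $\Psi$ is assumed. Put
$$
\Delta=t_d'-t_d,\qquad\varepsilon=(t_r'-t_r)/M.
$$
By (3), a pixel $z$ that $x$ exposes at time $t$ is exposed by $x'$ at time $t'=t+\Delta+\varepsilon z_2$.

We call $(x',\Psi)$ *indistinguishable* from the true state if it reproduces all tracks. Precisely, for every $(t,f)\in I\times\mathcal D$ with true pixel $z$, we require that $t'\in(0,T)$ and that $\Psi(f)$ is in view of the second camera at time $t'$ with pixel $z$.

**Theorem 2.** *Suppose that $k_2\ne0$, that $Re_3$ is not constant on $I$, and that $c(I)$ lies on no plane curve of degree at most two.*

*(a) Every indistinguishable state has $\kappa'=\kappa$ and $t_r'=t_r$, and its map $\Psi$ is a similarity. Up to global yaw and translation, these states correspond bijectively to the solutions of*
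$$
\begin{aligned}
W\omega(t+\Delta)+Sa(t+\Delta)+b_1&=\omega(t),\\
Aa(t+\Delta)+b_2+\Omega(t)e+R(t)^\top\gamma&=a(t)
\end{aligned}\qquad(t\in I) \tag{8}
$$
*with $\det W>0$, $\det A>0$, $\gamma\neq g$ and $I+\Delta\subset(0,T)$.*

*(b) If $\nu=0$, there is $\Delta_0>0$ such that every indistinguishable state with $|\Delta|<\Delta_0$ differs from the true state only by global yaw and translation. No other parameter needs to be close to its true value.*

*(c) Suppose, in addition to $\nu=0$, that $u$ is constant on $[0,t_*]$ for some $t_*\in I$ and satisfies no nontrivial affine relation on any subinterval of $(t_*,T)$. Then the conclusion of (b) holds with no restriction on $\Delta$.*

*Proof.* See Appendix C. ∎

## 6 Degenerate Motion Identification

Call a motion *degenerate* if $\nu>0$. Under the hypotheses of Theorem 1(c), these are exactly the motions that leave additional unobservable directions for rich tracks.

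### 6.1 The Three Families

**Proposition 2.** *A motion is degenerate if and only if it belongs to at least one of the following families.*

- ***(I) Dependent readings.*** *The function $n_1\cdot\omega+n_2\cdot a$ is constant for some constant $(n_1,n_2)\neq0$ in $\mathbb R^3\times\mathbb R^3$.*
- ***(II) Absorbed lever arm, scale or tilt.*** *For some constant $(e,\gamma)\ne0$, the vector $\Omega e+R^\top\gamma$ is an affine function of $a$.*
- ***(III) Absorbed time offset.*** *The motion satisfies (7) with $\tau=1$.*

*More precisely, let $r_1$ be the dimension of the space of pairs $(n_1,n_2)$ satisfying the relation in (I), and let $r_2$ be the dimension of its subspace $n_1=0$. Let $r_3$ be the dimension of the space of pairs $(e,\gamma)$ satisfying the condition in (II). Put $r_4=1$ if (III) holds and $r_4=0$ otherwise. Then*
$$
\nu=3r_1+3r_2+r_3+r_4. \tag{9}
$$

*Proof.* The functional $\tau$ has rank $r_4$ on $\mathcal N$. On its kernel, the projection onto $(e,\gamma)$ has rank $r_3$. When $\tau,e,\gamma$ all vanish, the six rows of (7) decouple. Each row of (7a) is an affine relation on $(\omega,a)$, and each row of (7b) is an affine relation on $a$. ∎

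Every degenerate motion listed by Yang et al. (2022) has a constant component of $\omega$ or $a$ in some body frame, and so belongs to (I). That family also contains motions in which all six channels vary, such as those with $a_1=a_2$.

Neither of the other families is contained in (I).

**Rotation about a fixed pivot.** If $p+Rr_0$ is constant for a body vector $r_0$, then
$$
a+\Omega r_0-R^\top g=0.
$$
This belongs to (II), however rich the rotation is. Here $\gamma=-g$, so the null direction changes the metric scale. For $r_0=0$ we have $a=R^\top g$. Prescribing $R$ and $\omega$ suitably at seven instants then excludes (I).

**Sinusoids and ramps.** Let
$$
a=(\cos t,\ \sin t,\ t),\qquad\omega=(\cos2t,\ \sin2t,\ t^2).
$$
These six functions and the constant function are linearly independent, so (I) fails. However, $\dot a$ is affine in $a$ and $\dot\omega$ is linear in $(\omega,a)$, so (III) holds. No number of images or features makes the time offset observable.

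### 6.2 Planar Motion

Consider horizontal translation together with rotation through an angle $\psi(t)$ about the vertical. Choose body axes whose third axis is vertical.

**Proposition 3.** *Planar motion has $\nu\ge14$, and metric scale is unobservable. Equality holds if*
$$
1,\quad\dot\psi,\quad\ddot\psi,\quad\dot\psi^2,\quad a_1,\quad a_2,\quad\cos\psi,\quad\sin\psi
$$
*are linearly independent on $I$. In that case, if $k_2\ne0$ and the optical axis is not vertical, then $\dim\ker\mathcal O=18$ for rich tracks.*

*Proof.* The components $\omega_1,\omega_2,a_3$ are constant, so $r_1\ge3$ and $r_2\ge1$. Writing $\perp$ for horizontal parts,
$$
\Omega e+R^\top\gamma=\ddot\psi\,e_3\times e-\dot\psi^2e_\perp+\cos\psi\,\gamma_\perp-\sin\psi\,e_3\times\gamma+\gamma_3e_3 .
$$
This is constant for vertical $e$ and $\gamma$, so $r_3\ge2$. A nonzero vertical $\gamma$ has $s\ne0$ in Lemma 2.

The independence hypothesis gives $(r_1,r_2,r_3,r_4)=(3,1,2,0)$. It also excludes a fixed camera center, for which $a=R^\top g+\Omega\ell$. Since $\psi$ is not constant, a nonvertical optical axis turns, and Theorem 1(b) applies. ∎

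For planar motion, the two degeneracy tables of Yang et al. (2022) account for 10 of these 14 additional directions.

### 6.3 Under-Actuated Platforms

By an *ideal multirotor* we mean a rigid body whose attitude and positive thrust are arbitrary smooth functions of time. The thrust acts along a fixed body axis, and gravity is the only other force.

**Proposition 4.**

*(a) Mount the IMU anywhere on the last link of a fixed-base arm with two revolute joints. The arm has a motion with $\nu=0$ if and only if its axes are skew.*

*(b) An ideal multirotor has a motion with $\nu=0$ if and only if its IMU is not at the center of mass.*

*In both cases the motion can be chosen with an arbitrarily small range of orientations.*

*Proof.* See Appendix D. ∎

A small range of orientations keeps a sufficiently distant ball in view. Thus, for $k_2\ne0$ and rich tracks, two motors suffice to make every calibration parameter observable.

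## 7 Discussion: When Is Self-Calibration Possible?

Theorem 1(c) shows that, for $k_2\ne0$, a calibration motion can be designed without reference to the camera parameters. Once (7) has only the zero solution, rich tracks determine the camera intrinsics and readout time as well.

The proof of Theorem 1(a) does not use common visibility, so the lower bound also applies when features enter and leave the view. Conversely, one window satisfying Theorem 1(c) with $\nu=0$ determines the platform state locally, up to yaw and translation. For analytic motions, $\mathcal N$ does not depend on the window.

The results concern rank and uniqueness. They give no error bound under noise, and a motion close to a degenerate one may be poorly conditioned. We do not claim that 51 features are necessary, and the required frame rate depends on the motion and the features.

## 8 Conclusions and Future Work

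For *radtan* lenses with $k_2\ne0$ and rich tracks, the excitation needed for full visual-inertial self-calibration is exactly the absence of a nonzero solution of (7). This gives a complete description of the degenerate motions in that setting.

Two cases remain open. For $k_2=0$, we have not decided whether $\nu=0$ suffices along critical orientation paths. Our global theorem also excludes camera paths on conics and uses a continuum of tracks.

## Appendix A: Proof of Lemma 1

Suppose that the features admitting a solution $d$ do not form a null set. We show that $X$ is a similarity direction. Under either (i) or (ii), $Re_3$ is not constant.

Choose $t_1,t_2$ with $c(t_1)\neq c(t_2)$, and call the line through these centers the baseline. For $f$ off the baseline, equation (5) at $t_1,t_2$ is a linear system of rank three in $d$. Its normal equations define a rational function $d(f)$, which equals the solution whenever one exists.

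For each $t$, equation (5) with $d=d(f)$ is a rational identity on a non-null set. It therefore holds identically on $\mathbb C^3$. Put
$$
Y_t(y)=y\times\big[Z(y)-\delta t_r\,\rho(y)(\omega\times y+R^\top\dot c)\big].
$$
Then $y\times R^\top d(c+Ry)+Y_t(y)$ is a polynomial in $y$. So if $Y_t$ has a pole along an irreducible complex surface $\mathcal C$, then $d$ has a pole along $c(t)+R(t)\mathcal C$.

The function $d$ has only finitely many such surfaces, and the motion is continuous. This gives the following principle.

> **(P)** If $Y_t$ has a pole along $\mathcal C$ for every $t$ in an interval, then the surface $c(t)+R(t)\mathcal C$ is constant on that interval.

### A.1 The Readout Component Vanishes

Suppose that $\delta t_r\ne0$. Let $I_1$ be the set of times at which $Y_t$ has a pole along $y_3=0$. This set is open, because $Y_t$ can be written with a fixed denominator and a numerator whose coefficients are continuous in $t$.

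The function $\rho$ is a nonconstant polynomial in $n$, so it has a pole along $y_3=0$. The homogeneous parts of $Y_t$ have degrees one and two, and their poles cannot cancel each other. The part of degree one is $-\delta t_r\,\rho\;y\times R^\top\dot c$, which has a pole whenever $\dot c\neq0$. Hence $I_1$ is nonempty.

By (P), the vector $Re_3$ is locally constant on $I_1$. Thus $\omega\parallel e_3$ on $I_1$.

Now take two times outside $I_1$, and let $w$ be the difference of their angular velocities. Subtracting the parts of degree two shows that $\rho\;y\times(w\times y)$ has no pole along $y_3=0$. Hence $y\times(w\times y)$ vanishes on that plane, which forces $w=0$.

So $\omega$ takes a single value outside $I_1$. If $I_1\ne I$, continuity at a boundary point of $I_1$ in $I$ shows that this value is parallel to $e_3$. Therefore $\omega\parallel e_3$ throughout $I$, and $Re_3$ is constant. This contradiction proves $\delta t_r=0$.

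### A.2 The Lens Perturbation Is Projective

Now $Y_t=y\times Z(y)$ is homogeneous and independent of $t$. Suppose that it has a pole along an irreducible surface $\mathcal C$, which is necessarily a cone.

By (P), $c(t)+R(t)\mathcal C$ is a fixed cone with two distinct vertices $c(t_1)$ and $c(t_2)$. It is invariant under dilations about both vertices, and hence under translations along the baseline. It is therefore a union of planes. Being irreducible, it is a single plane.

Write $\mathcal C=\{m^\top y=0\}$ with $m\in\mathbb C^3\setminus\{0\}$. The vector $R(t)m$ stays on a fixed complex line, so $m$ is an eigenvector of every $\lfloor\omega(t)\rfloor$. For $\omega\neq0$, the eigenvectors of $\lfloor\omega\rfloor$ are the multiples of $\omega$ and the isotropic vectors orthogonal to $\omega$. Thus $\omega(t)$ stays on one real line determined by $m$. This contradicts (ii).

Under (i), $\mathcal C$ is either $y_3=0$ or a component of the cone over $\det D\Phi=0$. The leading form of $\det D\Phi$ is $5k_2^2r^8$. Hence, up to a factor, $m=e_3$ or $m=(1,\pm i,m_3)$.

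In the second case $m$ is not a multiple of a real vector. Since $\omega\not\equiv0$, it must be isotropic, so $m_3=0$. Both cases give $\omega\parallel e_3$, contrary to (i).

Thus $y\times Z$ is a homogeneous quadratic polynomial vector orthogonal to $y$. The polynomial relations among $y_1,y_2,y_3$ are generated by the columns of $\lfloor y\rfloor$. Consequently
$$
y\times Z(y)=y\times Ky
$$
for a real matrix $K$. In normalized coordinates, this says that
$$
\zeta(n)=\beta+Nn+(v\cdot n)\,n
$$
for some $\beta,v\in\mathbb R^2$ and $N\in\mathbb R^{2\times2}$.

### A.3 Two Facts About the Lens

By (2) and the definition of $\zeta$,
$$
D\Phi\,\zeta=\text{const}+D_0\Phi+(\delta k_1r^2+\delta k_2r^4)\,n+r^2\delta P+2(\delta P\cdot n)\,n, \tag{10}
$$
where $D_0=\operatorname{diag}(\delta f_u/f_u,\delta f_v/f_v)$. The right side has no terms of degree four or six.

**(L1)** *If $k_2\neq0$, then $K$ is a scalar matrix plus a multiple of $e_3e_3^\top$.*

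Degree six gives $5k_2r^4(v\cdot n)n=0$, so $v=0$. Degree four then gives $r^4\beta+4r^2(\beta\cdot n)n=0$, so $\beta=0$. Degree five gives
$$
r^2Nn+4(n^\top Nn)\,n=r^2D_1n
$$
with $D_1$ diagonal. Hence $r^2$ divides $n^\top Nn$, say $n^\top Nn=\sigma r^2$. Then $N$ is diagonal, so $N=\sigma I_3|_{\mathbb R^2}$ and $\zeta=\sigma n$. This proves (L1).

**(L2)** *For any lens, if the symmetric part of $K$ is scalar, then $\delta\kappa=0$.*

In this case $\beta=v$ and $N$ is skew. We first show that $v=0$.

- If $k_2\ne0$, use degree six as above.
- If $k_2=0$ and $k_1\ne0$, degree four gives $3k_1r^2(v\cdot n)n=0$.
- If $k_1=k_2=0$ and $P\ne0$, degree three gives $2(v\cdot n)\big(r^2P+2(P\cdot n)n\big)=\delta k_1r^2n$. The component orthogonal to $n$ forces $v=0$.
- If $k_1=k_2=0$ and $P=0$, degree two gives $(v\cdot n)n=r^2\delta P+2(\delta P\cdot n)n$. This forces $\delta P=0$ and then $v=0$.

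Degree one now gives $N=D_0$, so both matrices vanish and $\zeta=0$. The remaining coefficients of (10) give $\delta\kappa=0$.

### A.4 The Scene Displacement Is Projective

Put $B_t=R(\lfloor\theta\rfloor-K)R^\top$. Equation (5) now reads
$$
d(f)-\delta c(t)-B_t\,(f-c(t))\ \parallel\ f-c(t). \tag{11}
$$
Place the origin at $c(t_1)$ and write $b=c(t_2)$. Subtracting (11) at the two times gives
$$
(f\times b)\cdot\big[(B_{t_2}-B_{t_1})f+\delta c(t_2)-B_{t_2}b-\delta c(t_1)\big]=0.
$$
The quadratic part says that $(B_{t_2}-B_{t_1})f$ is parallel to $f$ modulo $b$. Hence $B_{t_2}-B_{t_1}=\mu_1I_3+b\lambda^\top$ for some $\mu_1$ and $\lambda$. The linear part gives $\delta c(t_2)-B_{t_2}b-\delta c(t_1)=\mu_2b$ for some $\mu_2$.

The field $\delta c(t_1)+B_{t_1}f+(\mu_1+\mu_2+\lambda\cdot f)f$ therefore satisfies (11) at both times. By uniqueness it equals $d$. In the original coordinates, this has the form
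$$
d(f)=\alpha+Bf+(\lambda\cdot f)f.
$$
Expanding about $c(t)$ and comparing with (11), we obtain, for all $t\in I$,
$$
\delta c=d(c),\qquad B_t=B+c(t)\lambda^\top+\mu(t)I_3 \tag{12}
$$
with a scalar function $\mu$.

### A.5 The Scene Displacement Is a Similarity

Choose an isotropic $m$ with $\lambda^\top m=0$, and let $\Sigma$ be the symmetric part of $K$. By (12),
$$
m^\top R\,\Sigma\,R^\top m=-m^\top Bm
$$
is constant. Under (ii), $\Sigma$ is therefore scalar.

Under (i), if $\Sigma$ were not scalar, (L1) would make $(m^\top Re_3)^2$ constant. By continuity, the components of $Re_3$ along the orthogonal vectors $\operatorname{Re}m$ and $\operatorname{Im}m$ would be constant. The unit vector $Re_3$ would then be constant, which is excluded.

Thus $\Sigma$ is scalar in both cases. By (L2), $\delta\kappa=0$, and we may take $K=0$.

Now $B_t$ is skew. By (12), the symmetric part of $b\lambda^\top$ is scalar. It has rank at most two, so it vanishes and $\lambda=0$. Hence $B=\lfloor\varphi\rfloor+sI_3$ for some $\varphi$ and $s$, and (12) gives (6). ∎

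## Appendix B: Proofs of Lemma 2 and Theorem 1

### B.1 Proof of Lemma 2

All variations here include the time shift $\delta t_d$, as in Section 4.1. Since $p=c+R\ell$, the pose conditions in (6) are equivalent to
$$
\delta R=\lfloor\varphi\rfloor R,\qquad\delta p=\alpha+\varphi\times p+sp-Re,\qquad e=s\ell-\delta\ell. \tag{13}
$$
Linearize $\lfloor\omega\rfloor=R^\top\dot R$ and $a=R^\top(\ddot p+g)$. The variation (13) corresponds to
$$
\delta\omega=0,\qquad\delta a=sa-\Omega e-R^\top\gamma,\qquad\gamma=\varphi\times g+sg. \tag{14}
$$
On the other hand, by Section 3.1, perturbing $L$ and $t_d$ produces
$$
\delta\omega=\tau\dot\omega+W\omega+Sa+b_1,\qquad\delta a=\tau\dot a+\tilde Aa+b_2, \tag{15}
$$
where $\tau=\delta t_d$ and $(W,S,b_1,\tilde A,b_2)$ are linear coordinates for $\delta L$. With $A=\tilde A-sI_3$, equality of (14) and (15) is exactly (7).

Conversely, take $\xi\in\mathcal N$ and $(\alpha,\varphi,s)$ with $\gamma=\varphi\times g+sg$. The formulas above define $\delta L$, $\delta t_d$ and $\delta\ell$. Set $\delta\kappa=0$ and $\delta t_r=0$.

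The resulting variation and (13) solve the same linearization of (4) with the same input. Exactly one perturbation of $(R(0),p(0),\dot p(0))$ makes their poses and velocities agree at a chosen instant of $I$. With that choice they agree throughout $I$.

This parametrization is injective. Indeed, $\theta$ determines $\varphi$. The displacements of the camera center and of one feature then determine $s$ and $\alpha$, and the calibration components determine $\xi$.

Finally, $(\varphi,s)\mapsto\varphi\times g+sg$ maps onto $\mathbb R^3$. Its kernel is the yaw direction $\varphi\parallel g$, $s=0$. The dimension is therefore $\nu+1+3$, and $\xi=0$ gives global yaw and translation. ∎

### B.2 Proof of Theorem 1

Part (a) follows from Lemma 2 and the remark after (6).

For (b), let $\mathcal K\subset\mathbb R^{55}$ be the space of similarity directions. Since $c$ is not constant, $X$ alone determines $(\alpha,\varphi,s)$. Hence $\dim\mathcal K=4+\nu$.

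For a feature $f$, let $V_f\supset\mathcal K$ be the subspace of those $X$ for which some $d$ solves (5) throughout $I$. Suppose that $V_{f_1}\cap\dots\cap V_{f_j}$ is larger than $\mathcal K$, and choose a vector in the difference. By Lemma 1, almost every next feature excludes this vector and lowers the dimension of the intersection.

The codimension of $\mathcal K$ is at most 51. By Fubini's theorem, the intersection equals $\mathcal K$ for almost every choice of $F\ge51$ features. Almost every such choice also avoids the baseline, so $X$ determines all the displacements $d_j$.

Thus the rows for all $t\in I$ have the space of Lemma 2 as their common kernel. Choose finitely many of them that form a basis of their span. They depend continuously on their times, so they stay independent when those times move slightly. Every sufficiently dense set of exposures therefore has the same row space. This proves (b).

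For (c), suppose first that $\nu=0$. If $c$ were constant, we would have $a=R^\top g+\Omega\ell$. If $Re_3$ were constant, we would have $\omega_1=0$. Either relation gives a nonzero solution of (7). Hence (b) applies and the nullity is four. If $\nu>0$, part (a) gives nullity greater than four. ∎

## Appendix C: Proof of Theorem 2

We use two classical facts.

- A diffeomorphism between connected open subsets of $\mathbb R^3$ that takes line segments to line segments is the restriction of a projective transformation.
- Projection from a general point of $\mathbb P^3$ preserves the degree of a reduced curve.

The second-derivative argument in C.2 uses the classical notion of the characteristic directions of a point transformation.

Let $(x',\Psi)$ be indistinguishable from the true state. The normalized coordinates in the two cameras are related by $\chi=(h_d')^{-1}\circ h_d$, which is a diffeomorphism where it is defined.

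### C.1 The Scene Map Is Locally a Diffeomorphism

Choose $t_0$ with $\dot c(t_0)\ne0$, and choose $f_0\in\mathcal D$ off the tangent line to the path at $c(t_0)$. Near $f_0$, use as coordinates the pixel $z$ and the inverse depth $\iota$ at time $t_0$. The image velocity has the form
$$
\dot z=F_0(z)+\iota F_1(z),\qquad F_1\ne0.
$$
Let $w$ be the image velocity in the second camera with respect to its own time. Then $\dot z=(1+\varepsilon\dot z_2)w$. The factor cannot vanish, since that would force $\dot z=0$ and make the factor equal to one. Hence
$$
\frac{\dot z}{1+\varepsilon\dot z_2}=w=F_0'(z)+\iota'F_1'(z).
$$
Here $\iota'$ is the inverse depth of $\Psi(f)$ at time $t'=t_0+\Delta+\varepsilon z_2$, and $F_0',F_1'$ are smooth.

For fixed $z$, the left side has nonzero derivative in $\iota$. Therefore $F_1'\ne0$, the function $\iota'(z,\iota)$ is smooth, and $\partial\iota'/\partial\iota\ne0$. Thus $(z,\iota')$ are local coordinates, and
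$$
\Psi=c'(t')+R'(t')\,(\chi(n),1)/\iota'
$$
is smooth.

Suppose that $D\Psi$ annihilates $(dz,d\iota')$. Differentiating the projection equation of the second camera gives $dz=\varepsilon w\,dz_2$. Since $1-\varepsilon w_2=(1+\varepsilon\dot z_2)^{-1}\ne0$, we get $dz=0$ and then $d\iota'=0$. So $\Psi$ is a diffeomorphism on a small ball $\mathcal D_0$ about $f_0$.

### C.2 The Scene Map Is Projective

Points of $\mathcal D_0$ on one line through $c(t)$ share a pixel, and hence share $t'$. Their images under $\Psi$ are therefore collinear. It follows that the vector cubic
$$
C_f(v)=v\times D\Psi(f)^{-1}D^2\Psi(f)(v,v)
$$
vanishes at $v=f-c(t)$ for every $t\in I$.

Suppose that $C_f\not\equiv0$ for some $f$, and hence for all $f$ in an open set. Since $v\cdot C_f(v)=0$, the cubic is not a scalar polynomial times a constant vector. The greatest common divisor of its components thus has degree at most two. Its zeros in $\mathbb P^2$ lie in the union of a conic and a finite set.

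The path is connected, so its projection from each such $f$ lies on a conic. The same holds for its complex Zariski closure $\mathcal Y$.

A surface would project onto $\mathbb P^2$ from a general point, so $\mathcal Y$ has no surface component. It has no isolated points either, because the path is connected and nonconstant. Thus $\mathcal Y$ is a curve of degree at most two. Two skew lines are excluded by connectedness, so $\mathcal Y$ is planar. This contradicts the hypothesis.

Therefore $C_f\equiv0$ for all $f\in\mathcal D_0$. The image of every line segment has acceleration parallel to its velocity, and so is straight. Hence $\Psi$ agrees on $\mathcal D_0$ with a projective transformation
$$
\Pi(f)=\frac{Bf+b}{\lambda\cdot f+\lambda_0}.
$$

### C.3 The Readout Times Agree

Take two nearby rays in the same image row at time $t$. Their images are distinct lines that contain both $\Pi(c(t))$ and $c'(t')$. Hence
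$$
c'(t+\Delta+\varepsilon z_2)=\Pi(c(t))
$$
on an open set of pairs $(t,z_2)$ that includes every $t\in I$.

At $t=t_0$, differentiation in $t$ shows that $\dot c'\ne0$. Differentiation in $z_2$ then gives $\varepsilon=0$.

### C.4 The Lenses Agree and the Scene Map Is a Similarity

Put $G(t)=B-\Pi(c(t))\lambda^\top$. Then $\Pi(f)-\Pi(c(t))$ is parallel to $G(t)(f-c(t))$. On the image of $\mathcal D_0$ at time $t$, the map $\chi$ is therefore the homography
$$
H=R'(t+\Delta)^\top G(t)R(t).
$$
These images overlap for nearby times, so $H$ is independent of $t$ up to scale. Moreover, $h_d'\circ H=h_d$ as rational maps.

Both lens maps have their poles exactly on the line at infinity. So $H$ is affine, say $n\mapsto Nn+\beta$. Degree five gives
$$
k_2'\operatorname{diag}(f_u',f_v')\,|Nn|^4Nn=k_2\operatorname{diag}(f_u,f_v)\,|n|^4n.
$$
Comparing directions shows that $N$ is a multiple of $\operatorname{diag}(f_u/f_u',f_v/f_v')$. Comparing lengths then shows that $N$ is a scalar $\mu$. Degree four gives $\beta=0$, and degree one gives $\mu>0$. Thus $H$ is proportional to $\operatorname{diag}(\mu,\mu,1)$.

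Choose an isotropic $m$ of Hermitian norm one with $\lambda^\top m=0$, and put $\sigma(t)=m^\top R(t)e_3$. Since $G(t)m=Bm$, the following quotient is constant:
$$
\frac{(Gm)^\top(Gm)}{\|Gm\|^2}=\frac{(1-\mu^2)\,\sigma^2}{\mu^2+(1-\mu^2)|\sigma|^2}.
$$
If $\mu\ne1$, its modulus is strictly increasing in $|\sigma|^2$. Then $|\sigma|$, and hence $\sigma^2$, would be constant. As in A.5, this would make $Re_3$ constant. Therefore $\mu=1$ and $\kappa'=\kappa$.

Each $G(t)$ is now a multiple of an orthogonal matrix. If $\lambda\ne0$, these matrices agree on the plane $\lambda^\perp$, which leaves only two possibilities for $G(t)$. By continuity, $G$ and $\Pi(c)$ would be constant, a contradiction.

So $\lambda=0$ and $\Pi(f)=sQf+\alpha$ with $Q\in SO(3)$. Also $R'(t+\Delta)=QR(t)$, and positivity of the depths gives $s>0$. Since the path is not contained in a line, triangulation gives $\Psi=\Pi$ on all of $\mathcal D$.

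### C.5 The Inertial Equations

Put $e=\ell-\ell'/s$ and $\gamma=g-s^{-1}Q^\top g$. Then $p'(t+\Delta)=sQ(p-Re)+\alpha$, and (4) gives
$$
\omega'(t+\Delta)=\omega(t),\qquad a'(t+\Delta)=s\big(a-\Omega e-R^\top\gamma\big)(t).
$$
The pair $(\omega',a'/s)$ is the image of $(\omega,a)$ under a map of the form (1). This yields (8).

Conversely, take a solution of (8) with the stated restrictions. The value $\gamma\ne g$ determines $s>0$ and determines $Q$ up to yaw, while $\alpha$ is free. The formulas above then determine $L'$, $\ell'$ and $t_d'$. Choose the initial navigation state so that the required pose and velocity are attained at one instant. Uniqueness for (4) gives the required trajectory on $I+\Delta$. This proves (a).

For (b), associate with a solution of (8) the vector
$$
\xi=(\Delta,\ W-I_3,\ S,\ b_1,\ A-I_3,\ b_2,\ e,\ \gamma).
$$
It vanishes exactly for the true state, up to yaw and translation. Suppose that there are solutions with $\xi_k\ne0$ and $\Delta_k\to0$. Pass to a subsequence along which $\xi_k/|\xi_k|$ converges. Divide (8) by $|\xi_k|$ and use $\omega(t+\Delta_k)-\omega(t)=\Delta_k(\dot\omega(t)+o(1))$, together with the same expansion for $a$. The limit is a unit vector solving (7), contrary to $\nu=0$.

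For (c), it suffices to show that $\Delta=0$.

- If $\Delta<0$, the left side of the first equation in (8) is constant for $t$ just after $t_*$. Then $\omega$ is constant on a subinterval of $(t_*,T)$.
- If $\Delta>0$, its right side is constant for $t$ just before $t_*$. Since $W$ is invertible, this gives a nontrivial affine relation on a subinterval of $(t_*,T)$.

Both conclusions contradict the hypothesis. ∎

## Appendix D: Proof of Proposition 4

For both platforms, $\Xi(t)$ is an analytic function of finitely many derivatives of the free inputs at time $t$, including their values. Suppose that only $\xi=0$ solves (7) for all values of these derivatives. By analyticity, the same is true on any open set of values. We can then choose at most 40 values in that set whose matrices $\Xi$ have no common null vector.

A smooth motion that attains these values at distinct instants has $\nu=0$. Its orientation can be kept in any prescribed small neighborhood. It therefore suffices to solve (7) with the derivatives treated as independent variables.

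Below, $r_0$ is the body-frame offset of the IMU. For a $3\times3$ matrix $U$, put
$$
\Lambda(U)=AUr_0+Ue.
$$

### D.1 The Two-Joint Arm

Parallel axes give family (I). Intersecting axes give a fixed pivot, and hence family (II).

Suppose that the axes are skew. In suitable frames,
$$
R=R_1R_2,\qquad R_1=e^{q_1\lfloor j\rfloor},\qquad R_2=e^{q_2\lfloor k\rfloor},\qquad p=R_1b+Rr_0,
$$
where $j,k$ are nonparallel unit vectors and $b\ne0$ is orthogonal to both. Write
$$
J=R_2^\top j=c_0k+s_0w,\qquad R_2^\top b=l\,k\times w.
$$
Here $s_0\ne0$ and $l\ne0$. As $q_2$ varies, $w$ runs over the unit circle orthogonal to $k$. Direct differentiation gives
$$
\Omega=\ddot q_1\lfloor J\rfloor+\ddot q_2\lfloor k\rfloor+\dot q_1^2\lfloor J\rfloor^2+\dot q_2^2\lfloor k\rfloor^2+2\dot q_1\dot q_2\lfloor J\rfloor\lfloor k\rfloor,
$$
$$
a=R^\top g+\Omega r_0+l\,\ddot q_1(s_0k-c_0w)-l\,\dot q_1^2\,k\times w.
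$$

In (7b), the coefficient of $\dddot q_1$ has a $k$-component whose mean over $w$ is $\tau ls_0$. Hence $\tau=0$.

We have $\lfloor w\rfloor\lfloor k\rfloor=kw^\top$. The coefficients of $\ddot q_2$, $\dot q_2^2$ and $\dot q_1\dot q_2$ therefore give
$$
\Lambda(\lfloor k\rfloor)=\Lambda(\lfloor k\rfloor^2)=\Lambda(kw^\top)=0.
$$
The parts even in $w$ of the coefficients of $\ddot q_1$ and $\dot q_1^2$ now give $Ak=0$ and $\Lambda(\lfloor w\rfloor^2)=0$. Since
$$
2kk^\top=\lfloor k\rfloor^2-\lfloor w\rfloor^2-\lfloor k\times w\rfloor^2,
$$
we also have $\Lambda(kk^\top)=0$. Thus $0=\Lambda(kv^\top)=(v\cdot e)k$ for every $v$, and so $e=0$.

Put $r_k=k\cdot r_0$. The parts odd in $w$ of the same two coefficients become
$$
lc_0\,Aw+s_0r_k\,A(k\times w)=0,\qquad l\,A(k\times w)=c_0s_0r_k\,Aw.
$$
Together they give $(l^2+s_0^2r_k^2)\,c_0Aw=0$. Hence $c_0Aw=0$, and then $A(k\times w)=0$ for every $w$. Therefore $A=0$.

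Equation (7b) now says that $R^\top\gamma=-b_2$ is constant. Since $\omega$ takes nonparallel values, $\gamma=b_2=0$.

In (7a), the terms linear in $\dot q$ give $WJ=Wk=0$, so $W=0$. The terms in $\ddot q$ and those quadratic in $\dot q$ are the ones just treated, with $(S,0)$ in place of $(A,e)$. Hence $S=0$, and finally $b_1=0$.

### D.2 The Multirotor

Let $k$ be the thrust axis and $q$ the thrust per unit mass. Then
$$
a=qk+\Omega r_0.
$$
If $r_0=0$, every motion belongs to family (I).

Suppose that $r_0\ne0$. In (7b), the coefficients of $\dot q$ and $q$ give $\tau=0$ and $Ak=0$. Setting $\omega=\dot\omega=0$ and varying $R$ gives $\gamma=b_2=0$.

Thus $\Lambda(\Omega)=0$ for every $\Omega=\lfloor\dot\omega\rfloor+\lfloor\omega\rfloor^2$. These matrices span $\mathbb R^{3\times3}$, so $\Lambda=0$. In particular, for every $v$,
$$
0=\Lambda(vr_0^\top)=|r_0|^2Av+(r_0\cdot e)\,v.
$$
Hence $A$ is scalar. Since $Ak=0$, we get $A=0$ and then $e=0$.

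In (7a), the terms linear in $\omega$ give $W=0$. The argument just used, with $(S,0)$ in place of $(A,e)$, gives $S=0$ and $b_1=0$. ∎
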